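\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Erfc}{Erfc}

\begin{document}

\title{The diffusion equation of the Ginibre ensemble, one column at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When the entries of an $N\times N$ complex matrix $X$ perform Brownian motion, the average of $\det[(z-X)(z-X)^\dagger+|w|^2]$ diffuses in the $w$ plane. We give a short proof of this result of Burda, Grela, Nowak, Tarnowski and Warcho\l{}, for every $N$ and every initial matrix. The Laplacian in $w$ is a product of two first-order operators. One comes from adding noise to a column of $z-X$ and the other from deleting a column, and the rank-one formula for determinants yields both. No Gaussian calculus is involved, and the proof covers any noise whose columns are independent and centered, with a common scalar covariance. We then deduce the associated Burgers equations and, for complex Gaussian noise started from the zero matrix, the spectral density, the eigenvector correlator and the scaling at the spectral edge.
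\end{abstract}

\maketitle

The complex Gaussian matrices introduced by Ginibre \cite{GG} are the basic model of a random operator that is not normal. Their left and right eigenvectors have large overlaps \cite{CM}, of the kind that broadens the emission line of a chaotic laser cavity \cite{PETER}. If such a matrix is set in Brownian motion, in the spirit of Dyson \cite{DYSON}, the overlaps enter the motion of the eigenvalues. Burda, Grela, Nowak, Tarnowski and Warcho\l{} \cite{BGNTW} discovered that a single averaged determinant keeps track of both, and that it satisfies a two-dimensional diffusion equation in the variable which regularizes it. This equation is their main result, and their Burgers picture of the Ginibre ensemble rests on it.

Several derivations are now available. The one sketched in \cite{BGNTW}, completed in \cite{BGNTW2} and generalized in \cite{GRELA}, combines a Berezin integral for a determinant of doubled size with the Fokker--Planck equation for the entries. Others use It\^o calculus \cite{GW,EKY}. One may also pass to singular values and compute all coefficients of the averaged polynomial, by counting permutations \cite{FORRESTER} or from the formula for a finite free convolution \cite{MSSFREE,CUENCA}. The shortest route known to us is contained in Han's recent work on Gaussian block band matrices \cite{HAN}. There, an identity for the second derivatives of a block determinant, which expresses its alternation in the columns, converts the Gaussian contractions of the entries into dual ones, order by order.

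In this letter we obtain the equation from the rank-one formula for determinants, applied once with each sign. We do not double the matrix, diagonalize it, differentiate with respect to its entries or compute any coefficient. Of the noise we use only the independence of its columns and their first two moments. After the proof we derive the consequences drawn in \cite{BGNTW}, so that the account is self-contained.

Let $X=X_0+\Xi$, where $X_0$ is any fixed complex $N\times N$ matrix. We assume that the columns $\xi_1,\dots,\xi_N$ of $\Xi$ are independent and satisfy
\begin{equation}
\langle \xi_b\rangle=0,\qquad
\langle \xi_b\xi_b^\dagger\rangle=t,\qquad t=\frac{\tau}{N}.
\label{noise}
\end{equation}
Here and below a scalar stands for that multiple of the identity matrix. The Brownian motion of \cite{BGNTW}, whose entries have independent increments with $\langle|\delta X_{ab}|^2\rangle=\delta\tau/N$, satisfies (\ref{noise}) at time $\tau$. With the abbreviation $|z-X|^2=(z-X)(z-X)^\dagger$, the object of study is
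\begin{equation}
D(z,w,\tau)=\left\langle\det\left(|z-X|^2+|w|^2\right)\right\rangle ,
\label{basic}
\end{equation}
and the statement to be proved is the following.

\emph{For all $N$, $X_0$ and $z$, the function $D$ is a polynomial in $\tau$ and $|w|^2$. It is the same for every noise with independent columns obeying} (\ref{noise})\emph{, and}
\begin{equation}
\partial_\tau D=\frac1N\,\partial_{w\bar w}D .
\label{main}
\end{equation}

Put $s=|w|^2$. On functions of $s$ one has $\partial_{w\bar w}=\partial_s\, s\,\partial_s$, and we shall produce the factors $\partial_s$ and $s\partial_s$ separately. We need two textbook formulas, valid for any square matrix $B$ and vector $a$,
\begin{align}
\det(B\pm aa^\dagger)&=\det B\pm\Tr\left[(\adj B)\,aa^\dagger\right],
\label{rankone}\\
\partial_s\det(s+B)&=\Tr\adj(s+B),
\label{jacobi}
\end{align}
where $\adj B$ is the transposed matrix of cofactors, so that $(\adj B)B=\det B$. Let $a_1,\dots,a_N$ be the columns of $z-X$, and set
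\begin{equation}
M=s+\sum_{b}a_ba_b^\dagger,\qquad M_b=M-a_ba_b^\dagger .
\end{equation}
Then $D=\langle\det M\rangle$, and $M_b$ does not involve $a_b$.

First we add noise to a column. Give each column its own variance $t_b$, so that $\langle a_ba_b^\dagger\rangle=\langle a_b\rangle\langle a_b\rangle^\dagger+t_b$. By (\ref{rankone}) with the plus sign,
\begin{equation}
\det M=\det M_b+\Tr\left[(\adj M_b)\,a_ba_b^\dagger\right].
\label{affine}
\end{equation}
Thus each monomial of $\det M$ contains, from each column, either nothing or one entry of $a_ba_b^\dagger$. By independence, $\langle\det M\rangle$ is a polynomial in $s,t_1,\dots,t_N$ determined by $z-X_0$. Averaging (\ref{affine}) and reading off the coefficient of $t_b$, we get
\begin{equation}
\partial_{t_b}\langle\det M\rangle=\langle\Tr\adj M_b\rangle=\partial_s\langle\det M_b\rangle .
\label{up}
\end{equation}

Next we delete a column. By (\ref{rankone}) with the minus sign, summed over $b$,
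\begin{align}
\sum_b\det M_b&=N\det M-\Tr\left[(\adj M)(M-s)\right]\nonumber\\
&=s\Tr\adj M=s\,\partial_s\det M .
\label{down}
\end{align}
Now sum (\ref{up}) over $b$, insert (\ref{down}) and set all $t_b=t$. The chain rule gives
\begin{equation}
\partial_tD=\partial_s\,s\,\partial_sD ,
\label{radial}
\end{equation}
which is (\ref{main}). This completes the proof.

Two features of the argument deserve mention. All quantities are polynomials in $s$ with integrable coefficients, so averaging commutes with $\partial_s$ and the point $w=0$ needs no special care. Also, the entries within a column may be real, discrete or dependent, and they need not have any moment beyond the second.

We turn to the consequences. Equation (\ref{main}) determines the Taylor coefficients of $D$ in $t$ from $D_0=\det(|z-X_0|^2+|w|^2)$, giving the finite sum $D=\sum_k t^k\partial_{w\bar w}^kD_0/k!$. The Gaussian density $e^{-|u|^2/t}/(\pi t)$ assigns to $u^j\bar u^k$ the mean $\delta_{jk}\,k!\,t^k$. Hence Taylor's formula identifies this sum, for $\tau>0$, with
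\begin{equation}
D(z,w,\tau)=\frac{N}{\pi\tau}\int e^{-N|u-w|^2/\tau}D_0(z,u)\,d^2u ,
\label{heat}
\end{equation}
where $d^2u$ is the area element.

For $r=|w|>0$ we have $D>0$. Following \cite{BGNTW}, define $\phi=\frac1N\ln D$, $v=\frac12\partial_r\phi$ and $g=\partial_z\phi$. With $\Delta_r=\frac14(\partial_r^2+\frac1r\partial_r)$, Eq.~(\ref{main}) becomes $\partial_\tau\phi=v^2+\frac1N\Delta_r\phi$. Differentiating in $r$ and in $z$, and using $2\partial_zv=\partial_rg$, we obtain the two Burgers equations
\begin{align}
\partial_\tau v&=v\,\partial_rv+\frac1N\Big(\Delta_r-\frac1{4r^2}\Big)v,\\
\partial_\tau g&=v\,\partial_rg+\frac1N\Delta_rg ,
\end{align}
for every $N$ and $X_0$.

To pass to the inviscid limit, fix $z$ and $r,\tau>0$. Suppose that $\|X_0\|$ stays bounded as $N\to\infty$, and that the empirical distribution of the singular values of $z-X_0$ converges weakly to $\mu$. Differentiation of (\ref{heat}) at $w=r$ shows that $v$ is the mean of $(\mathrm{Re}\,u-r)/\tau$ under the probability density proportional to $e^{NS_N(u)}$, where $S_N=\frac1N\ln D_0(z,u)-|u-r|^2/\tau$. Locally uniformly for $u\neq0$, $S_N$ converges to
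\begin{equation}
S(u)=\int\ln(\sigma^2+|u|^2)\,d\mu(\sigma)-\frac{|u-r|^2}{\tau}.
\end{equation}
On a circle $|u|=q>0$ this function is largest only at $u=q$. On the positive axis $S'(q)$ has the sign of
\begin{equation}
\tau\int\frac{d\mu(\sigma)}{\sigma^2+q^2}+\frac rq-1 ,
\label{saddle}
\end{equation}
which decreases strictly from $+\infty$ to $-1$. So $S$ has a unique maximum, at the zero $q_*>r$ of (\ref{saddle}). The regions near zero and infinity are negligible: $S_N(u)\le S_N(r)$ for $|u|\le r$, and $S_N(u)\le\ln(C+|u|^2)-|u-r|^2/\tau$ everywhere, with $C$ independent of $N$. The density therefore concentrates at $q_*$, and $v\to(q_*-r)/\tau$. By (\ref{saddle}), the limit satisfies
\begin{equation}
v=v_0(r+\tau v),\qquad v_0(q)=\int\frac{q\,d\mu(\sigma)}{\sigma^2+q^2}.
\label{char}
\end{equation}
This is the solution of $\partial_\tau v=v\,\partial_rv$ by characteristics, and $q_*>r$ singles out its branch.

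From now on let $X_0=0$. Then $\mu$ is the point mass at $|z|$, and (\ref{char}) is the cubic equation of \cite{BGNTW}. Moreover $g$ is the mean of $\bar z/(|z|^2+|u|^2)$ under the same density, so $g\to\bar z/(|z|^2+q_*^2)$. As $r$ decreases to zero, $q_*$ decreases to a limit. By (\ref{saddle}) we always have $|z|^2+q_*^2>\tau$, and equality holds in the limit unless $q_*\to0$. Hence $q_*^2\to(\tau-|z|^2)_+$, where $x_+=\max(x,0)$. Taking first $N\to\infty$ and then $r\to0$, we find
\begin{equation}
v^2=\frac{(\tau-|z|^2)_+}{\tau^2},\qquad
g=\frac{\bar z}{\max(\tau,|z|^2)} .
\label{shock}
\end{equation}
The limiting radial velocity field $v\,w/|w|$ thus has a shock at $w=0$ exactly when $|z|^2<\tau$.

It remains to connect (\ref{shock}) with the spectrum. Assume now that the entries of $X$ are independent, circularly symmetric complex Gaussians of variance $t$, and that $N\ge2$. Let $L_i$ and $R_i$ be the biorthonormal left and right eigenvectors for the eigenvalue $\lambda_i$, put $O_i=\|L_i\|^2\|R_i\|^2$, and define
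\begin{align}
\rho_N(z)&=\frac1N\Big\langle\sum_i\delta^2(z-\lambda_i)\Big\rangle,\\
\mathcal O_N(z)&=\frac1{N^2}\Big\langle\sum_iO_i\,\delta^2(z-\lambda_i)\Big\rangle .
\end{align}
We use the standard partial Schur decomposition \cite{EKS,FYODOROV}. It states that for $f(X,\lambda)\ge0$, invariant under unitary conjugation of $X$, and with $n=N-1$,
\begin{multline}
\Big\langle\sum_if(X,\lambda_i)\,\delta^2(z-\lambda_i)\Big\rangle\\
=\frac{e^{-|z|^2/t}}{\pi t^Nn!}
\left\langle|\det(z-Y)|^2
f\!\left(\begin{pmatrix}z&y\\0&Y\end{pmatrix},z\right)\right\rangle .
\label{schur}
\end{multline}
The row $y$ and the $n\times n$ matrix $Y$ again have independent complex Gaussian entries of variance $t$. The factors arise as follows. The line of the eigenvector ranges over a projective space of volume $\pi^n/n!$. Tilting it by $\epsilon\in\mathbb C^n$ fills the zero block with $(z-Y)\epsilon$ to first order, which gives the Jacobian. The first column contributes the density $(\pi t)^{-N}e^{-|z|^2/t}$.

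Let $d(s,t)=\langle\det(|z-Y|^2+s)\rangle$ and $x=|z|^2/t$. Formula (\ref{heat}), for size $n$ and variance $t$, gives
\begin{equation}
d(0,t)=\sum_{k=0}^{n}\frac{n!}{k!}\,|z|^{2k}\,t^{n-k}.
\label{dzero}
\end{equation}
This is the average on the right of (\ref{schur}) for $f=1$. The block matrix in (\ref{schur}) has the right eigenvector $(1,0)^T$ and the left eigenvector $(1,y(z-Y)^{-1})$. Its overlap, averaged over $y$, is therefore $1+t\Tr(|z-Y|^2)^{-1}$. By (\ref{jacobi}), the average in (\ref{schur}) for $f=O_i$ equals $(1+t\partial_s)d$ at $s=0$. At that point (\ref{radial}) reads $\partial_sd=\partial_td$, so the $k$th term of (\ref{dzero}) is just multiplied by $N-k$. In terms of a Poisson variable $\Pi$ of mean $x=N|z|^2/\tau$, we arrive at
\begin{equation}
\rho_N=\frac{\mathrm{Prob}(\Pi<N)}{\pi\tau},\qquad
\mathcal O_N=\frac{\langle(1-\Pi/N)_+\rangle}{\pi\tau}.
\label{poisson}
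\end{equation}

Since $\Pi/N\to|z|^2/\tau$ in mean square, comparison with (\ref{shock}) gives
\begin{equation}
\rho_N\to\frac{\Theta(\tau-|z|^2)}{\pi\tau}=\frac1\pi\partial_{\bar z}g,
\qquad
\mathcal O_N\to\frac{v^2}{\pi},
\end{equation}
where $\Theta$ is the step function and the first limit holds for $|z|^2\ne\tau$. These are the circular law and the correlator of \cite{CM}, in the form found in \cite{JANIK,BGNTW}. Inside the disc, the Petermann factor $K=N\mathcal O_N/\rho_N$ obeys $K/N\to1-|z|^2/\tau$. At the edge, for $|z|=\sqrt\tau+\eta N^{-1/2}$, we have $x=N+2\eta\sqrt{N/\tau}+O(1)$, and the central limit theorem for $\Pi$ yields
\begin{equation}
\rho_N\to\frac1{2\pi\tau}\Erfc\left(\sqrt{\frac2\tau}\,\eta\right).
\end{equation}

The scaling of $D$ itself near the tip of the shock is also contained in (\ref{heat}). Keep this value of $|z|$, and put $r=\omega N^{-3/4}$ and $|u|=\theta N^{-1/4}$. Define $h$ by $|z|^2+|u|^2=\tau(1+h/\sqrt N)$. The angular integral gives the Bessel function $I_0(2\theta\omega/\tau)$, and the radial weight contains the factor $e^{-\sqrt Nh}(1+h/\sqrt N)^N$. This factor tends to $e^{-h^2/2}$, never exceeds one, and is at most $(1+h)e^{-h}$ for $h\ge0$. As $I_0(\alpha)\le e^{|\alpha|}$, dominated convergence applies, and
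\begin{multline}
\frac{e^{N-N|z|^2/\tau}}{\sqrt N\,\tau^N}\,D\\
\to\frac2\tau\int_0^\infty\theta\,
e^{-(\theta^2+2\eta\sqrt\tau)^2/(2\tau^2)}
I_0\Big(\frac{2\theta\omega}{\tau}\Big)d\theta .
\end{multline}

We close with two remarks. First, the proof hardly uses the fact that the matrix is square. If $z-X$ is replaced by an $N\times N'$ matrix with the same kind of noise, (\ref{up}) is unchanged, and the leading $N$ in (\ref{down}) becomes $N'$. The result is
\begin{equation}
\partial_tD=\partial_s\left(s\,\partial_s+N'-N\right)D ,
\end{equation}
which, up to the sign of $s$ and the unit of time, is the rectangular heat flow of \cite{CUENCA}. The kinship between the Ginibre and Wishart determinants noticed in \cite{BGNTW} is the case $N'=N$.

Second, the results above differ in scope. The diffusion equation and the Burgers equations hold for every initial matrix and every noise with independent columns obeying (\ref{noise}). The identification of $g$ and $v$ with spectral quantities has been proved here for complex Gaussian noise with $X_0=0$, the case solved in \cite{BGNTW}. It does not require the determinant to be self-averaging.

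\section{Acknowledgments}
The diffusion equation and its Burgers interpretation are due to the authors of \cite{BGNTW,BGNTW2}, who also obtained the integral solution and its large $N$ form. The averaging of a determinant over one rank-one term at a time, which underlies (\ref{up}), is borrowed from the mixed characteristic polynomials of Marcus, Spielman and Srivastava \cite{MSS}. Identity (\ref{down}) is a form of the classical expression of the derivative of a characteristic polynomial through principal minors. That the average is insensitive to the law of independent entries was shown, for a diagonal source, in \cite{FORRESTER}. The formulas (\ref{poisson}) are known \cite{GG,CM}, and the computation of overlaps from (\ref{schur}) follows \cite{FYODOROV}. What is offered here as new is the proof of (\ref{main}) by composing (\ref{up}) with (\ref{down}).

\begin{thebibliography}{99}
\bibitem{GG}
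J. Ginibre, {\it J. Math. Phys.} {\bf 6}, 440 (1965).
\bibitem{CM}
J. T. Chalker, B. Mehlig, {\it Phys. Rev. Lett.} {\bf 81}, 3367 (1998).
\bibitem{PETER}
K. Frahm, H. Schomerus, M. Patra, C. W. J. Beenakker, {\it Europhys. Lett.} {\bf 49}, 48 (2000).
\bibitem{DYSON}
F. J. Dyson, {\it J. Math. Phys.} {\bf 3}, 1191 (1962).
\bibitem{BGNTW}
Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski, P. Warcho\l{}, {\it Dysonian dynamics of the Ginibre ensemble}, arXiv:1403.7738.
\bibitem{BGNTW2}
Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski, P. Warcho\l{}, {\it Unveiling the significance of eigenvectors in diffusing non-hermitian matrices by identifying the underlying Burgers dynamics}, arXiv:1503.06846.
\bibitem{GRELA}
J. Grela, {\it Diffusion method in random matrix theory}, arXiv:1506.05927.
\bibitem{GW}
J. Grela, P. Warcho\l{}, {\it Full Dysonian dynamics of the complex Ginibre ensemble}, arXiv:1804.09740.
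\bibitem{EKY}
S. Esaki, M. Katori, S. Yabuoku, {\it Eigenvalues, eigenvector-overlaps, and regularized Fuglede--Kadison determinant of the non-Hermitian matrix-valued Brownian motion}, arXiv:2306.00300.
\bibitem{FORRESTER}
P. J. Forrester, {\it The averaged characteristic polynomial for the Gaussian and chiral Gaussian ensembles with a source}, arXiv:1203.5838, Proposition 2 and Corollary 3.
\bibitem{MSSFREE}
A. W. Marcus, D. A. Spielman, N. Srivastava, {\it Finite free convolutions of polynomials}, arXiv:1504.00350.
\bibitem{CUENCA}
C. Cuenca, C. McSwiggen, {\it The rectangular finite free heat flow}, arXiv:2606.06859, Theorem 2.4.
\bibitem{HAN}
Y. Han, {\it Poisson and Ginibre statistics for non-Hermitian Gaussian block band matrices}, arXiv:2612.04018.
\bibitem{EKS}
A. Edelman, E. Kostlan, M. Shub, {\it J. Amer. Math. Soc.} {\bf 7}, 247 (1994).
\bibitem{FYODOROV}
Y. V. Fyodorov, {\it Commun. Math. Phys.} {\bf 363}, 579 (2018), arXiv:1710.04699.
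\bibitem{JANIK}
R. A. Janik, W. Noerenberg, M. A. Nowak, G. Papp, I. Zahed, {\it Phys. Rev. E} {\bf 60}, 2699 (1999).
\bibitem{MSS}
A. W. Marcus, D. A. Spielman, N. Srivastava, {\it Ann. of Math.} {\bf 182}, 327 (2015).
\end{thebibliography}

\end{document}
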